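# Exponentially Small Basis Mismatch Without Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chi, Scharf, Pezeshki, and Calderbank showed that off-grid tones are incompressible in the DFT basis, and argued that mismatch persists in any basis fixed in advance. We determine how small the best basis can make it, with error measured in the image domain. For every $N$ and $\epsilon$, we construct a basis of $\mathbb C^N$ in which every damped or undamped complex exponential has an $O(\log(1/\epsilon))$-term approximation of relative error $\epsilon$. This rate is usually obtained from redundant dictionaries. For sparsity levels up to $N/8$, no basis improves it by more than a constant factor. The rate requires ill conditioning, and the threshold is sharp. For undamped tones, $N\ge1/\epsilon$, and condition number at most $\epsilon^{-\alpha}$, the optimal number of terms has order $\log^2(1/\epsilon)$ if $0\le\alpha<1$ and order $\log(1/\epsilon)$ if $\alpha>1$. For large $d$-dimensional lattice arrays of any fixed convex shape, the optimal order over all bases is $\log^d(1/\epsilon)$. The constructions concern representation and do not give recovery guarantees for basis pursuit.

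**Index Terms**—Basis mismatch, best $k$-term approximation, condition number, fast multipole method, modal analysis.

## I. INTRODUCTION

### A. Motivation

An image in spectrum analysis, radar, or sonar is often a sum of a few complex exponentials with unknown parameters. Sparse inversion begins by selecting a basis before these parameters are seen. Chi *et al.* [1] analyzed the resulting mismatch. In the DFT basis, an off-grid tone spreads along a Dirichlet kernel. At half a bin of offset, its best $k$-term $\ell_2$ error has order $k^{-1/2}$ for $k\le N/2$.

The warning in [1] extends to every a priori known basis, and the model there permits any invertible matrix. Its bounds, however, take the mismatch level as given. They leave open how small the error can be when the basis is designed for the purpose.

### B. Choosing the Basis

Two benchmarks follow from classical constructions. With $2N$ atoms, oversampled interpolation represents every tone to accuracy $\epsilon$ by $O(\log(1/\epsilon))$ terms. With exactly $N$ atoms, an orthonormal multiscale basis needs $O(\log^2(1/\epsilon))$ terms. One might conclude that the second logarithm is the cost of having no redundancy.

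We show that it is the cost of good conditioning. A basis with condition number $\epsilon^{-1}\operatorname{polylog}(1/\epsilon)$ removes the second logarithm. For large $N$, no basis with condition number $\epsilon^{-0.99}$ does. The construction starts from a redundant dictionary whose linear dependencies are all sparse. We violate each dependency by a small multiple of an atom and then delete that atom, which remains a sparse combination of the others.

### C. Related Work

Existing remedies for mismatch mostly enlarge the dictionary [2], [3] or pass to a continuum of atoms [4]. Exponential accuracy with oversampling underlies the nonuniform FFT [5]–[7]. The kernels analyzed in [6] have exponential rate $\pi\sqrt{1-1/\sigma}$ per term at oversampling factor $\sigma$, which vanishes at $\sigma=1$. For bases, the best earlier bound we know is the $O(\log^2(1/\epsilon))$ bound that follows from the wavelet-like bases of [8]. We include its derivation in Appendix D.

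Our redundant dictionary is that of the fast multipole method [9], applied to trigonometric interpolation in [10]. Writing such recursions as sparse equations appears in [11], and a two-sided sparsification without extra variables appears in [12]. Here only one side may be transformed, since each individual tone must be sparse. Perturbing a dependency and dividing by the perturbation is the device behind border rank [13]. Removing redundancy while keeping local access is also the aim of [14], in a discrete setting. Our lower bounds use random deletion, in the spirit of cell sampling [15], and Newman's geometric nodes [16].

## II. PROBLEM FORMULATION

For $|z|\le1$, define the mode
$$\mathbf a(z)=N^{-1/2}[1,z,\dots,z^{N-1}]^T .$$
It is a unit-norm *tone* if $|z|=1$ and is damped otherwise. A *basis* is any invertible $\Psi\in\mathbb C^{N\times N}$. Its condition number is $\kappa(\Psi)=\|\Psi\|\|\Psi^{-1}\|$. Unmarked norms are Euclidean or spectral, $j=\sqrt{-1}$, and $k\ge1$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

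The best $k$-term error of an image $\mathbf s$, and its worst case over tones, are
$$\sigma_k(\mathbf s;\Psi)=\min_{\|\mathbf c\|_0\le k}\|\mathbf s-\Psi\mathbf c\|,\qquad E_k(\Psi)=\sup_{|z|=1}\sigma_k(\mathbf a(z);\Psi).$$

The analysis in [1] instead passes through the exact coordinate vector $\mathbf x(z)=\Psi^{-1}\mathbf a(z)$ and its best $k$-term approximation $\mathbf x_k(z)$. The corresponding scale-invariant $\ell_2$ quantity is
$$T_k(\Psi)=\|\Psi\|\sup_{|z|=1}\|\mathbf x(z)-\mathbf x_k(z)\|.$$
The definitions give
$$E_k(\Psi)\le T_k(\Psi)\le\kappa(\Psi)E_k(\Psi).\tag{1}$$

## III. MAIN RESULTS

### A. The Best Basis

*Theorem 1 (Exponentially Small Mismatch):* For every $N$ and $0<\epsilon\le1/2$, there are an explicit basis $\Psi$ and an integer $k\le C\log(1/\epsilon)$ such that
$$\sigma_k(\mathbf a(z);\Psi)\le\epsilon\|\mathbf a(z)\|\quad\text{for all }|z|\le1,\tag{2}$$
and $\kappa(\Psi)\le C\epsilon^{-1}\log^4(2N)$. If (2) is required only for $|z|=1$, one can have $\kappa(\Psi)\le C\epsilon^{-1}\log^4(1/\epsilon)$.

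*Proof:* See Appendix A.

*Remark 1:* Suppose $\mathbf s$ consists of $K$ unit-norm modes with amplitude vector $\boldsymbol\theta$. The triangle inequality gives $\sigma_{Kk}(\mathbf s;\Psi)\le\epsilon\|\boldsymbol\theta\|_1$. This covers both the frequency mismatch and the damping mismatch of [1]. It needs no separation and does not grow with $N$.

*Theorem 2 (Lower Bound for Every Basis):* If $k\le N/8$, then every basis satisfies $E_k(\Psi)\ge e^{-Ck}$.

*Proof:* See Appendix B.

Thus, uniformly for $N\ge8k$,
$$e^{-Ck}\le\inf_\Psi E_k(\Psi)\le Ce^{-ck}.$$

*Remark 2:* Theorem 2 applies to the reconstruction error of any decoder that returns at most $k$ nonzero coefficients in a fixed basis, whatever measurements it receives.

### B. The Conditioning Threshold

*Theorem 3 (Compressibility of the Exact Coordinates):* Let $0<\delta\le1/2$ and $N\ge1/\delta$. If $T_k(\Psi)\le\delta$, then
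$$k\ge c\,\frac{\log^3(1/\delta)}{\log(\kappa(\Psi)/\delta)}.\tag{3}$$

*Proof:* See Appendix C.

*Corollary 1 (Sharp Threshold):* Fix $\alpha\ge0$. Let $k^*$ be the least $k$ for which some basis has $E_k(\Psi)\le\epsilon$ and $\kappa(\Psi)\le\epsilon^{-\alpha}$. As $\epsilon\to0$, uniformly for $N\ge1/\epsilon$,
$$k^*=\begin{cases}\Theta_\alpha(\log^2(1/\epsilon)),&0\le\alpha<1,\\ \Theta(\log(1/\epsilon)),&\alpha>1.\end{cases}$$

*Proof:* For $\alpha>1$, use Theorems 1 and 2. For $\alpha<1$, (1) permits $\delta=\epsilon^{1-\alpha}$ in (3), which gives $k\ge c(1-\alpha)^3\log^2(1/\epsilon)$. Appendix D gives the matching upper bound. ∎

*Remark 3:* The guarantees in [1] rely on compressibility of the exact coordinates. By (3), achieving $T_k\le\delta$ for $N\ge1/\delta$ takes order $\log^2(1/\delta)$ terms whenever $\kappa$ is polynomial in $1/\delta$. Theorem 1 therefore separates two notions that coincide for orthonormal bases. A tone can be very close to a sparse combination of the columns while its exact coordinates are much less compressible.

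### C. Arrays of General Shape

Let $Q\subset\mathbb R^d$ be a compact convex set with nonempty interior. Put $\Omega=nQ\cap\mathbb Z^d$ and $N=|\Omega|$. The tones are now $N^{-1/2}(e^{j\omega\cdot m})_{m\in\Omega}$, and $E_k$ is defined as before. Boxes describe delay-Doppler-wavenumber imaging, and discs describe circular planar arrays.

*Theorem 4 (Convex Apertures):* There are $c,C,n_0$, depending only on $Q$, such that for $n\ge n_0$ and $k\le N/8$,
$$e^{-Ck^{1/d}}\le\inf_\Psi E_k(\Psi)\le Ce^{-ck^{1/d}}.$$
The infimum is over all bases of $\mathbb C^\Omega$, with no restriction on conditioning.

*Proof:* See Appendices B and E.

## IV. REMOVING REDUNDANCY

Both constructions use the following lemma. Start from a basis divided into three groups of columns, $[\mathbf W,\mathbf V,\mathbf Y]$. Suppose extra atoms $\mathbf U$ are generated recursively from $\mathbf W$ alone:
$$\mathbf U=\mathbf U\mathbf A+\mathbf W\mathbf B,\tag{4}$$
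where $\mathbf A$ is strictly upper triangular. Divide the columns of $\mathbf U$ into blocks, called *gates*. Assume that $\mathbf V$ has the same number of columns as $\mathbf U$, and divide it in the same way.

*Lemma 1 (Absorption):* For $0<\eta\le1$, put
$$\mathbf R=(\mathbf I-\mathbf A)^{-1},\qquad\widetilde{\mathbf U}=\mathbf U+\eta\mathbf V\mathbf R,\qquad\Psi=[\mathbf W,\widetilde{\mathbf U},\mathbf Y].$$

1. $\Psi$ is a basis.
2. If the equation for a gate in (4) involves $f$ columns, including its own, then the corresponding block of $\mathbf V$ lies in the span of $f$ columns of $\Psi$.
3. If $[\mathbf W,\mathbf V,\mathbf Y]$ is unitary and $\|\mathbf A\|,\|\mathbf B\|=O(1)$, then $\|\widetilde{\mathbf U}-\mathbf U\|\le\eta\|\mathbf R\|$ and $\kappa(\Psi)=O((1+\|\mathbf R\|)/\eta)$.

*Proof:* By (4),
$$\mathbf V=\eta^{-1}\big(\widetilde{\mathbf U}(\mathbf I-\mathbf A)-\mathbf W\mathbf B\big).\tag{5}$$
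So the square matrix $\Psi$ has full range. Reading (5) one block at a time proves 2). In the unitary case, (5) gives $\|\Psi^{-1}\|=O(1/\eta)$, and $\widetilde{\mathbf U}=(\mathbf W\mathbf B+\eta\mathbf V)\mathbf R$ gives $\|\Psi\|=O(1+\|\mathbf R\|)$. ∎

*Example:* Let $n$ be a power of two. In $\mathbb C^{2n}$, consider all $2n$ coordinate vectors and the $n-1$ indicators of nonsingleton dyadic intervals in the first half. Redefine each such indicator recursively as the sum of its two children plus $\eta$ times an unused coordinate vector from the second half. Delete the coordinate vectors used in this way. What remains is a basis, and each of the original $3n-1$ vectors is within $\eta\sqrt n$ of a three-term combination.

## V. CONCLUSIONS

No basis removes mismatch, but a suitable one makes the image-domain error exponentially small in the sparsity level, independently of the grid size. For large $N$, the gain over orthonormal bases appears when the condition number passes $1/\epsilon$, up to subpolynomial factors.

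We have not optimized the constants, and storing coefficients in these bases requires extra precision. The best constant in the exponent and the behavior at $\alpha=1$ remain open.

## APPENDIX

### A. Proof of Theorem 1

Let $p=\lceil\log_4(4/\epsilon)\rceil$. If $N<4p$, take $\Psi=\mathbf I$ and $k=N$. Otherwise, apply the unitary DFT followed by a diagonal unitary matrix, so that $\mathbf a(z)$ becomes the vector $\mathbf y$ with entries
$$y_m=\frac{1-z^N}{N(\zeta_m-z)},\qquad\zeta_m=e^{j2\pi m/N}.\tag{6}$$
At $z=\zeta_m$ this is understood by continuity. We construct the basis in these coordinates.

*1) The tree.* Choose $D$ with $4p\le N2^{-D}<8p$. At level $\ell\le D$, divide the circle dyadically into half-open arcs $I$ of length $h_\ell=2\pi2^{-\ell}$ and midpoint $c_I$. Arcs at level $D$ are *leaves*. Each leaf contains between $4p$ and $8p$ points $\zeta_m$.

We use levels $\ell_0,\dots,D$ and put $L=D-\ell_0+1$. Until Step 5, $\ell_0=0$.

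For $I$ at level $\ell$, let $\Gamma(I)$ be the union of the level-$\ell$ arcs $J$ with $|c_I-c_J|\ge10h_\ell$. Write $I^+$ for the parent of $I$. Since $|c_I-c_{I^+}|\le h_\ell/2$, we have $\Gamma(I^+)\subset\Gamma(I)$. Let $\mathcal L(I)$ list the level-$\ell$ arcs in $\Gamma(I)\setminus\Gamma(I^+)$. They satisfy $|c_I-c_J|<21h_\ell$. Thus each list has $O(1)$ members, and each arc belongs to $O(1)$ lists. The complement of $\Gamma(I)$ also consists of $O(1)$ level-$\ell$ arcs.

Put $u_I=(z-c_I)/(2h_\ell)$. For every proper descendant $I'$ of $I$,
$$|u_{I'}|\le1\quad\Longrightarrow\quad|u_I|\le3/4.\tag{7}$$

*2) The gates.* Let the $p$ columns of $\mathbf O_I$ be an orthonormal basis for the vectors that vanish off $I$ and are polynomials of degree less than $p$ in $\zeta_m$ on $I$. For a nonleaf, $\mathbf O_I$ is a combination of the blocks of its two children.

For $J\in\mathcal L(I)$, define $\mathbf f_{IJ}(z)$ to vanish off $J$ and to have entries
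$$\sum_{q=0}^{p-1}\frac{\big((z-c_I)-(\zeta_m-c_J)\big)^q}{(c_J-c_I)^{q+1}},\qquad\zeta_m\in J.\tag{8}$$
This is a polynomial in $z$ of degree less than $p$, with values in the range of $\mathbf O_J$. If $|u_I|\le1$, the ratio of this geometric sum has modulus at most $1/4$. Hence (8) approximates $1/(\zeta_m-z)$ with relative error at most $4^{-p}$. Its modulus is at most $1/h_\ell$, and $J$ contains at most $Nh_\ell$ points, so
$$\|\mathbf f_{IJ}(z)\|\le\sqrt{N/h_\ell}\qquad(|u_I|\le1).\tag{9}$$

Set $\mathbf F_I=0$ at level $\ell_0$. At finer levels, set
$$\mathbf F_I=\mathbf F_{I^+}+\sum_{J\in\mathcal L(I)}\mathbf f_{IJ}.$$
Define the $N\times p$ matrix $\mathbf G_I$ by
$$\mathbf F_I(z)=\sqrt{N/h_\ell}\;\mathbf G_I[1,u_I,\dots,u_I^{p-1}]^T.\tag{10}$$
Re-expanding polynomials expresses $\mathbf G_I$ exactly through $\mathbf G_{I^+}$ and the blocks $\mathbf O_J$, $J\in\mathcal L(I)$.

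Let $\mathbf W$ collect the leaf blocks $\mathbf O_I$. The gates are the nonleaf $\mathbf O_I$, ordered from fine to coarse, followed by the $\mathbf G_I$ at levels $\ell>\ell_0$, ordered from coarse to fine. This is a recursion of the form (4). It has fewer than $3\cdot2^D$ gates, and each gate equation involves $O(p)$ columns.

Complete each leaf block to an orthonormal basis of the vectors supported on that leaf. This adds at least $3p$ columns per leaf. Form $\mathbf V$ from these columns, using at most three blocks of $p$ columns per leaf, and let $\mathbf Y$ contain the rest. Then $[\mathbf W,\mathbf V,\mathbf Y]$ is unitary.

Let $\Psi$ be the basis from Lemma 1. By part 2) of that lemma, *all vectors supported on a given leaf lie in the span of $O(p)$ columns of $\Psi$.*

*3) Sparse expansion.* Given $|z|\le1$, let $\ell\le D$ be the largest level with $1-|z|\le h_\ell$. Let $I$ be the level-$\ell$ arc containing $z/|z|$, or any such arc if $z=0$. Then $|u_I|\le3/4$. We define an approximation $\widetilde{\mathbf y}$ in two parts.

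On $\Gamma(I)$, use $(1-z^N)\mathbf F_I(z)/N$. By (7) and (8), each entry has relative error at most $4^{-p}$.

Split the complement of $\Gamma(I)$ into $O(1)$ arcs $J$ at level $\min(\ell+2,D)$. If these are leaves, copy $\mathbf y$ exactly. Otherwise $1-|z|>h_\ell/2$, and on $J$ we have
$$|\zeta_m-c_J|\le h_\ell/8\le|z-c_J|/4.$$
The first $p$ terms of the expansion of (6) in $\zeta_m-c_J$ then lie in the range of $\mathbf O_J$ and have relative error at most $4^{-p}$.

We obtain
$$\|\mathbf y-\widetilde{\mathbf y}\|\le\tfrac\epsilon4\|\mathbf y\|,\qquad\widetilde{\mathbf y}=\mathbf y_0+\mathbf U\mathbf t,\tag{11}$$
where $\mathbf y_0$ is supported on $O(1)$ leaves and $\mathbf t$ on $O(1)$ gates.

Next we bound $\mathbf t$. By orthonormality, its coefficients on the blocks $\mathbf O_J$ have total norm at most $2\|\mathbf y\|$. By (10), its coefficients on $\mathbf G_I$ have norm at most $4/\sqrt{Nh_\ell}$. Since $|z|^{2n}\ge1/2$ for $0\le n\le1/(4h_\ell)$, we have $\|\mathbf y\|^2\ge1/(8Nh_\ell)$. Hence $\|\mathbf t\|\le C\|\mathbf y\|$.

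The vector $\mathbf y_0+\widetilde{\mathbf U}\mathbf t$ uses $O(p)$ columns of $\Psi$, and its distance from $\mathbf y$ is at most
$$\big(\epsilon/4+C\eta\|\mathbf R\|\big)\|\mathbf y\|.\tag{12}$$
For $|z|=1$, the set of columns can be chosen to depend only on the leaf containing $z$.

*4) Conditioning.* Separate the $\mathbf O$ gates from the $\mathbf G$ gates and write
$$\mathbf A=\begin{bmatrix}\mathbf A_O&\mathbf A_X\\0&\mathbf A_G\end{bmatrix}.$$
The coefficients expressing $\mathbf O_I$ through its children form an isometry, and each child has one parent. Hence $\|\mathbf A_O\|\le1$.

By (9) and Parseval's identity on $|u_I|=1$, the coefficient of $\mathbf O_J$ in the equation for $\mathbf G_I$ has Frobenius norm at most one. Each block row and block column has $O(1)$ nonzero blocks. Hence $\|\mathbf A_X\|,\|\mathbf B\|=O(1)$.

For $s\ge1$, the nonzero blocks of $\mathbf A_G^s$ join an arc $I$ to its $2^s$ descendants $I'$ lying $s$ levels below. Each such block is $2^{-s/2}\mathbf T$, where row $q$ of $\mathbf T$ lists the coefficients of $u_I^q$ as a polynomial in $u_{I'}$. By (7) and Parseval's identity,
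$$\|\mathbf T\|_F^2\le\sum_{q\ge0}(3/4)^{2q}<4.$$
Different block rows have disjoint supports, so $\|\mathbf A_G^s\|\le2$.

Both diagonal blocks of $\mathbf A$ vanish at the $L$th power. Block inversion therefore gives $\|\mathbf R\|\le CL^2$. Choose $\eta=c\epsilon/L^2$ so that the second term in (12) is at most $\epsilon/2$. Then (2) holds, and Lemma 1 gives $\kappa(\Psi)\le CL^4/\epsilon$. This proves the first assertion.

*5) Undamped modes.* Take $\ell_0=\max\{0,D-\lceil2\log_2(C_1/\epsilon)\rceil\}$. If $\ell_0>0$ and $|z|=1$, the construction now omits the entries on $\Gamma(I_0)$, where $I_0$ is the level-$\ell_0$ arc containing $z$. Their squared norm is at most
$$\frac4{N^2}\sum_{|\zeta_m-z|\ge h_{\ell_0}}|\zeta_m-z|^{-2}\le\frac C{Nh_{\ell_0}}\le C2^{\ell_0-D}.$$
This is at most $\epsilon^2/16$ when $C_1$ is large enough. The other estimates are unchanged, and now $L=O(\log(1/\epsilon))$. ∎

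### B. Proof of Theorem 2 and the Lower Bound in Theorem 4

We treat any $\Omega\subset\mathbb Z^d$ with $N$ points, all of norm at most $C_0N^{1/d}$. Constants may depend on $C_0$ and $d$. Write $\mathbf a_\omega$ for the tone at frequency $\omega$, and $|\cdot|$ for normalized measure on the torus.

Let $\epsilon=E_k(\Psi)$. For each $\omega$, choose the lexicographically first optimal support of size $k$. Let $S_i$ be the set of frequencies whose support contains $i$. Then $\sum_i1_{S_i}=k$, so at least $N/2$ indices satisfy $|S_i|\le2k/N$.

Select each of these indices independently with probability $\pi_0=1/(32k^2)$, and call the selected set $\mathcal J$. Let $\mathcal H$ be the span of the unselected columns, and put $Z=\bigcup_{i\in\mathcal J}S_i$. Every tone with $\omega\notin Z$ is within $\epsilon$ of $\mathcal H$. On the other hand, $\int\mathbf a_\omega\mathbf a_\omega^H\,d\omega=\mathbf I/N$, so
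$$\mathbb E\int\operatorname{dist}(\mathbf a_\omega,\mathcal H)^2d\omega=\frac{\mathbb E\,\#\mathcal J}N\ge\frac{\pi_0}2.\tag{13}$$

Let $I_\omega$ be the cube of measure $8k/N$ centered at $\omega$. Call $\omega$ *bad* if $Z$ covers more than half of $I_\omega$. Put $s_i=|S_i\cap I_\omega|/|I_\omega|$. Then $\sum_is_i=k$, and $s_i\le1/4$ for $i\in\mathcal J$. If $\omega$ is bad, then $X=\sum_{i\in\mathcal J}s_i>1/2$, and
$$\sum_{i,l\in\mathcal J,\ i\ne l}s_is_l\ge X(X-\tfrac14)>\tfrac18.$$
The left side has expectation at most $\pi_0^2k^2$. So each $\omega$ is bad with probability at most $8\pi_0^2k^2=\pi_0/4$. Distances are at most one, and hence (13) yields a selection and a frequency $\omega$, not bad, with
$$\operatorname{dist}(\mathbf a_\omega,\mathcal H)\ge\frac1{12k}.\tag{14}$$

In polar coordinates about $\omega$, some segment from $\omega$ to a point $\omega+\Delta$ on the boundary of $I_\omega$ has at least a fraction $1/(2d)$ of its length outside $Z$. Let $\mathbf q\perp\mathcal H$ be a unit vector attaining the distance in (14), and put $f(t)=\mathbf q^H\mathbf a_{\omega+t\Delta}$. Then $|f|\le\epsilon$ on a subset of $[0,1]$ of measure at least $1/(2d)$. Also $|f^{(r)}|\le\rho^r$ for all $r$, with $\rho\le Ck^{1/d}$.

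The Remez inequality [17] states that a polynomial $P$ of degree at most $r$ satisfies $\sup_{[0,1]}|P|\le(4/|S|)^r\sup_S|P|$ for every $S\subset[0,1]$ of positive measure. Apply it to the Taylor polynomial of $f$ at zero of degree $r-1$. This gives
$$\frac1{12k}\le|f(0)|\le(8d)^r\big(\epsilon+(e\rho/r)^r\big).$$
Take $r=\lceil C_2k^{1/d}\rceil$, with $C_2$ so large that $(8de\rho/r)^r\le2^{-r}\le1/(24k)$. Then $\epsilon\ge(8d)^{-r}/(24k)\ge e^{-Ck^{1/d}}$. ∎

### C. Proof of Theorem 3

We will show that compressible coordinates force all damped modes at some frequency to be close to one small subspace. The next lemma limits how small it can be.

*Lemma 2:* Let $m\ge1$ and $N\ge e^{6\sqrt m}$, and fix $\omega$. Every subspace of dimension less than $m$ is at distance at least $e^{-6\sqrt m}$ from some $\mathbf a(re^{j\omega})$ with $0\le r<1$.

*Proof:* A diagonal unitary matrix reduces the claim to $\omega=0$. Put $h=\pi/\sqrt m$ and $v_0=3\sqrt m/N$. For $0\le i<m$, let
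$$v_i=v_0e^{ih}\le1,\qquad r_i=\frac{1-v_i}{1+v_i},\qquad\mathbf k_i=(r_i^n)_{n\ge0}\in\ell_2.$$
Then $\|\mathbf k_i\|=(1+v_i)/(2\sqrt{v_i})$. By the Blaschke product formula for Hardy-space kernels [18], the distance from $\mathbf k_i$ to the span of the others is
$$\|\mathbf k_i\|\prod_{l\ne i}\frac{|r_i-r_l|}{1-r_ir_l}=\|\mathbf k_i\|\prod_{l\ne i}\tanh\frac{|i-l|h}2.$$
Since $\int_0^\infty\log\coth(t/2)\,dt=\pi^2/4$, the product is at least $e^{-\pi^2/(2h)}$. The distance is therefore at least $e^{-\pi\sqrt m}/(2\sqrt{v_0})$.

The part of $\mathbf k_i$ with $n\ge N$ has norm at most $e^{-6\sqrt m}/\sqrt{v_0}$. Thus, whenever $\max_i|c_i|=1$,
$$\Big\|\sum_ic_i\mathbf a(r_i)\Big\|\ge\frac{\frac12e^{-\pi\sqrt m}-me^{-6\sqrt m}}{\sqrt3\,m^{1/4}}\ge me^{-6\sqrt m}.$$
Some such combination has zero projection onto the given subspace. The triangle inequality finishes the proof. ∎

To prove the theorem, scale so that $\|\Psi\|=1$, and write $\kappa=\kappa(\Psi)$. Let $S_i$ be the set of $\omega$ for which $i$ indexes one of the $k$ largest entries of $\mathbf x(e^{j\omega})$, with ties broken by index. Then $\sum_i|S_i|\le k$. Put
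$$\beta=\frac\delta\kappa,\qquad\tau=\frac{\log(1/\delta)}{2\log(1/\beta)}.$$

Let $P_z$ be the Poisson probability measure for $|z|<1$. The weak-type maximal inequality [18] states that the set of $\omega$ with $\sup_rP_{re^{j\omega}}(S)>\tau$ has measure at most $C|S|/\tau$. Averaging over $\omega$, we find $\omega_0$ for which
$$\mathcal J=\{i:\sup_rP_{re^{j\omega_0}}(S_i)>\tau\}$$
has at most $Ck/\tau$ elements.

Let $w_i=\beta^2$ on $S_i$ and $w_i=1$ elsewhere. On the circle,
$$\sum_i|x_i|^2w_i\le\beta^2\kappa^2+\delta^2=2\delta^2.$$
Each $x_i$ is a polynomial, so $\log|x_i|$ is subharmonic. For $z=re^{j\omega_0}$ and $i\notin\mathcal J$, Jensen's inequality gives
$$|x_i(z)|^2\le\exp\int\log|x_i|^2\,dP_z\le\beta^{-2\tau}\int|x_i|^2w_i\,dP_z.$$
Since $\beta^{-2\tau}=1/\delta$, summing gives $\sum_{i\notin\mathcal J}|x_i(z)|^2\le2\delta$. Hence every $\mathbf a(re^{j\omega_0})$ is within $\sqrt{2\delta}$ of the span of the columns indexed by $\mathcal J$.

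By Lemma 2, $\#\mathcal J\ge m$ whenever $e^{6\sqrt m}<(2\delta)^{-1/2}$. For $\delta$ below an absolute constant, this gives $Ck/\tau\ge c\log^2(1/\delta)$, which is (3). For larger $\delta$, (3) follows from $k\ge1$ after decreasing $c$. ∎

### D. The Orthonormal Benchmark

Use the truncated tree from Step 5 of Appendix A. Following [8], form an orthonormal basis from three kinds of blocks:

- the blocks $\mathbf O_I$ at level $\ell_0$;
- for each nonleaf $I$, the orthogonal complement of $\mathbf O_I$ in the span of its children's blocks;
- for each leaf $I$, the orthogonal complement of $\mathbf O_I$ among the vectors supported on $I$.

Fix $|z|=1$, and let $I_\ell$ be the level-$\ell$ arc containing $z$. On each level-$\ell$ arc inside $\Gamma(I_\ell)$, the approximation $\widetilde{\mathbf y}$ is a polynomial of degree less than $p$. It is zero there if $\ell=\ell_0$. So only $O(1)$ arcs per level carry nonzero coefficients, and $E_k\le\epsilon$ with $k=O(pL)=O(\log^2(1/\epsilon))$. ∎

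### E. Proof of the Upper Bound in Theorem 4

Constants here may depend on $Q$ and $d$. It suffices to obtain, for each integer $p\ge2$, error $C3^{-p}$ with $Cp^d$ terms.

*1) Local interpolation.* We use a sinc-power window, as in [19]. Fix a Schwartz function $v$ whose Fourier transform equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Put
$$g(t)=v(t)\left(\frac{\sin(\pi t/(4p))}{\pi t/(4p)}\right)^p.$$
Then $\hat g=1$ on $[-1/8,1/8]$, and $\hat g=0$ outside $[-5/8,5/8]$. Poisson summation gives
$$e^{j2\pi t\xi}=\sum_{\nu\in\mathbb Z}g(t-\nu)e^{j2\pi\nu\xi}\qquad(|\xi|\le1/8).$$
The weights have $\ell_1$ norm $O(1)$. Those with $|t-\nu|\ge4p$ contribute $O(\pi^{-p})$.

Now let $B$ be a lattice cube of side $h$, and put $\omega_\nu=2\pi\nu/(8h)$ for $\nu\in\mathbb Z_{8h}^d$. Translating $B$ to the origin and taking tensor products gives weights $\lambda_\nu(\omega)$ with
$$\max_{m\in B}\Big|e^{j\omega\cdot m}-\sum_\nu\lambda_\nu(\omega)e^{j\omega_\nu\cdot m}\Big|\le C3^{-p},\qquad\sum_\nu|\lambda_\nu(\omega)|\le\Lambda.\tag{15}$$
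Here $\Lambda\ge1$ depends only on $d$, and only nodes within $4p$ grid steps of $\omega$ in each coordinate are used.

*2) Decomposition of the aperture.* Fix an integer $b\ge4\Lambda^2$ and a small constant $\gamma>0$, chosen below. If $\gamma n<p$, then $N=O(p^d)$ and the identity basis suffices. Otherwise, choose $H$ of the form $pb^s$ with $\gamma n/b<H\le\gamma n$.

Start with the $O(1)$ grid cubes of side $H$ that meet $\Omega$. Call a cube *terminal* if it lies in $\Omega$ or has side $p$. Split every other cube into $b^d$ children, discard those missing $\Omega$, and continue.

A split cube meets both $\Omega$ and its complement. The boundary of a convex body is a finite union of Lipschitz graphs, so there are $O((n/h)^{d-1})$ split cubes of side $h$. Two estimates follow:

- The total volume of all split cubes is at most $C\gamma n^d$, with $C$ independent of $\gamma$.
- The total volume $\mathcal V_i$ of the cubes at depth $i$ is at most $Cn^db^{1-i}$.

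*3) Approximations and gates.* For each cube $B$ of side $h$, we define a vector $\mathbf e_B(\omega)$, supported on $B\cap\Omega$, that approximates $(e^{j\omega\cdot m})_{m\in B\cap\Omega}$.

On a terminal cube of side $p$, use the coordinate basis and the exact vector. On a larger terminal cube, use the $d$-fold tensor product of the basis of Appendix A, with $\epsilon=4^{1-p}$, and the tensor product of its sparse approximations. The relative error is at most $C3^{-p}$.

On a split cube, define recursively
$$\mathbf u_{B,\nu}=\sum_{B'\text{ child of }B}\mathbf e_{B'}(\omega_\nu),\qquad\mathbf e_B(\omega)=\sum_\nu\lambda_\nu(\omega)\mathbf u_{B,\nu}.\tag{16}$$
Group the vectors $\mathbf u_{B,\nu}$ into gates indexed by boxes of $p^d$ consecutive values of $\nu$.

As $\omega$ ranges over a box of side $2\pi p/h$, the vectors $\mathbf e_B(\omega)$ use $O(p^d)$ columns in total. For a large terminal cube, this holds because the box meets $O(1)$ leaves in each coordinate. For a split cube, it follows from the locality in (15). Applying this to the children shows that each gate equation in (16) involves $O(p^d)$ columns.

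Let $\mathcal E_i^2$ be the sum, over cubes at depth $i$, of the squared worst-case errors of $\mathbf e_B$. Cubes at the same depth have disjoint supports, so (15) and (16) give
$$\mathcal E_i\le C3^{-p}\sqrt{\mathcal V_i}+\Lambda\mathcal E_{i+1}.$$
Since $\Lambda/\sqrt b\le1/2$, it follows that $\mathcal E_0\le C3^{-p}\sqrt N$.

*4) Absorption.* The bases of the terminal cubes together form a basis of $\mathbb C^\Omega$. Let $\mathbf W$ consist of those at positive depth. The gates are generated from $\mathbf W$ alone, and they have at most $8^dC\gamma n^d$ columns. The terminal cubes at depth zero supply at least $N-C\gamma n^d$ other columns. Since $N\ge cn^d$, a small enough $\gamma$ makes these numerous enough to form $\mathbf V$.

We must choose $\mathbf V$ so that each tone meets few of its blocks. The basis in Appendix A consists of groups of $O(p)$ columns: one group per gate, and one per leaf for its columns in $\mathbf W$ and $\mathbf Y$. Each tone uses $O(1)$ groups. Each terminal basis therefore consists of groups of $O(p^d)$ columns, of which a tone uses $O(1)$. List the depth-zero columns group by group, and cut consecutive blocks of $p^d$ columns from this list to form $\mathbf V$. Put the remainder in $\mathbf Y$. Each group meets $O(1)$ blocks of $\mathbf V$.

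Apply Lemma 1. The approximation $N^{-1/2}\sum_{B\text{ at depth }0}\mathbf e_B(\omega)$ uses $O(1)$ blocks of $\mathbf V$ and $O(p^d)$ columns of $\mathbf U$ and $\mathbf Y$. After $\mathbf U$ is replaced by $\widetilde{\mathbf U}$, it is a combination of $O(p^d)$ columns of $\Psi$. Its coefficients on $\mathbf U$ are bounded uniformly in $\omega$ by (15). For small enough $\eta$, the replacement therefore adds at most $3^{-p}$ to the error. ∎

## REFERENCES

[1] Y. Chi, L. L. Scharf, A. Pezeshki, and A. R. Calderbank, "Sensitivity to basis mismatch in compressed sensing," *IEEE Trans. Signal Process.*, vol. 59, no. 5, 2011.

[2] M. F. Duarte and R. G. Baraniuk, "Spectral compressive sensing," *Appl. Comput. Harmon. Anal.*, vol. 35, 2013.

[3] Z. Zhu and M. B. Wakin, "Approximating sampled sinusoids and multiband signals using multiband modulated DPSS dictionaries," arXiv:1507.00029.

[4] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," arXiv:1207.6053.

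[5] A. Dutt and V. Rokhlin, "Fast Fourier transforms for nonequispaced data," *SIAM J. Sci. Comput.*, vol. 14, 1993.

[6] A. H. Barnett, "Aliasing error of the $\exp(\beta\sqrt{1-z^2})$ kernel in the nonuniform fast Fourier transform," arXiv:2001.09405.

[7] D. Potts and M. Tasche, "Uniform error estimates for nonequispaced fast Fourier transforms," arXiv:1912.09746.

[8] B. Alpert, G. Beylkin, R. Coifman, and V. Rokhlin, "Wavelet-like bases for the fast solution of second-kind integral equations," *SIAM J. Sci. Comput.*, vol. 14, 1993.

[9] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.

[10] A. Dutt and V. Rokhlin, "Fast Fourier transforms for nonequispaced data, II," *Appl. Comput. Harmon. Anal.*, vol. 2, 1995.

[11] S. Chandrasekaran, P. Dewilde, M. Gu, W. Lyons, and T. Pals, "A fast solver for HSS representations via sparse matrices," *SIAM J. Matrix Anal. Appl.*, vol. 29, 2006.

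[12] D. A. Sushnikova and I. V. Oseledets, "Simple non-extensive sparsification of the hierarchical matrices," arXiv preprint, 2017.

[13] D. Bini, M. Capovani, F. Romani, and G. Lotti, "$O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication," *Inf. Process. Lett.*, vol. 8, 1979.

[14] Y. Dodis, M. Pătraşcu, and M. Thorup, "Changing base without losing space," in *Proc. STOC*, 2010.

[15] K. G. Larsen, "Higher cell probe lower bounds for evaluating polynomials," in *Proc. FOCS*, 2012.

[16] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[17] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[18] J. B. Garnett, *Bounded Analytic Functions*. Springer, 2007.

[19] H. D. Helms and J. B. Thomas, "Truncation error of sampling-theorem expansions," *Proc. IRE*, vol. 50, 1962.
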